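# Bounded Lessons and Forgetting in Curriculum Teaching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional teaching size counts the bits of examples needed to teach a concept to a shortest-program learner that can call what it learnt earlier. Previous work minimises the total size of a curriculum. We ask how small its *largest* lesson can be. In universal languages where library calls compose, the answer depends on the learner's memory. If the learner keeps its last $M$ programs, with $M$ above a constant, then lessons of $\Theta(\log\min\{M,K(c)\})$ bits are necessary and sufficient to teach any concept $c$ of Kolmogorov complexity $K(c)$ on inputs marked by a leading zero. Thus a learner that never forgets reaches only $2^{2^{\Theta(Z)}}$ concepts through lessons of $Z$ bits, however long it is taught. A learner that keeps a constant number of programs reaches every computable function, on marked inputs, through lessons of constant size. For the learner that never forgets we also remove the mark. Any sufficiently complex example set of $c$ becomes a witness set for $c$ after lessons whose size is at most quadratic in its own.

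## 1 Introduction

Suppose that a *teacher* may give a *learner* any number of lessons, provided each one is short. The learner explains each lesson by the shortest program that fits its examples, and stores that program in a library for later use. One would hope that enough small steps lead anywhere.

The *teaching size* of Telle, Hernández-Orallo and Ferri [3] measures a single lesson in bits. Garcia-Piqueras and Hernández-Orallo [1] made it conditional on a library and discovered *interposition*: a library can create short wrong programs that make a concept harder to teach. Their algorithm, and their later heuristic search [2], arrange a given set of concepts so as to minimise the total teaching size. Among directions for future work, [1] suggests limiting every step to $Z$ bits, after Vygotsky's zone of proximal development. It also suggests that forgetting may be useful. To our knowledge, neither of the following questions has been studied: (1) *Which concepts can be reached when no lesson exceeds $Z$ bits?* (2) *Does a learner get further by remembering or by forgetting?*

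Our first group of results answers both. Theorem 1 shows that a learner that keeps everything has a finite horizon, because calls become more expensive as its library grows. Theorem 2, the main result, gives the matching construction. For every concept $c$ and every memory $M$ above a constant, the least possible size of the largest lesson is

$$\Theta\big(\log\min\{M,K(c)\}\big).$$

Here the learner must end with a program that computes $c(x)$ on input $0x$, for every $x$.

The obstacle is interposition. A shorter program may agree with the intended one on every example small enough to be shown. The $\mathbb I$-safe witness sets of [1] add one example per interposed program, with no bound on its size. We instead make each new concept the composition of two earlier ones. A strictly shorter program can afford only one call, and we arrange that no single library entry predicts a fingerprint of the new concept. One short example then excludes all interposed programs.

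Our second group of results concerns teaching $c$ itself, without the mark. For a learner that never forgets, a curriculum of small lessons must end in a lesson of complexity $\Omega(\log K(c))$ (Proposition 1). Theorem 3 gives a converse, with a quadratic loss in lesson size.

Teaching by stages goes back to the training sequences of Solomonoff [4] and of Angluin, Gasarch and Smith [5]. Rivest and Sloan [6] teach circuits one subconcept at a time to a learner designed for that protocol. The closest work on forgetting is by Cropper [7], who shows that discarding unneeded predicates improves upper bounds on hypothesis-space size and sample complexity. Magiera, Wiebel-Herboth and Jäkel [8] teach arithmetic by combining two predicates at a time, and observe that search becomes harder as the library grows. These works do not determine what bounded lessons can reach. In our setting, forgetting changes that set from a finite one to one that contains every computable function on marked inputs.

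Our proofs borrow polynomial fingerprints [9], the collision argument behind the leftover hash lemma [10], the induction behind the local lemma [11], the one-time pad [12] and the incompressibility method [13].

## 2 Notation and background

We use the setting of [1]. Logarithms are binary, $\ell$ is length in bits, $\varepsilon$ is the empty string, and $\langle x,y\rangle=1^{\ell(x)}0xy$. A *concept* is a partial computable function on binary strings, with $\perp$ denoting divergence. An *example set* $S$ is a finite set of input-output pairs with distinct inputs. Its size $\delta(S)\ge1$ is the length of its Elias code. No string in $S$ is longer than $\delta(S)$, and a single example has size linear in the lengths of its two strings.

A universal language $L$ has a finite instruction alphabet $\Upsilon$, which includes the call symbol $@$. Given a library $B$ of programs, called *primitives*, the instruction $@\mathsf i$ calls the primitive with index $\mathsf i$. Indices are assigned by a fixed computable rule. An ordinary instruction costs $\log|\Upsilon|$ bits, and a call costs

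$$\ell(@\mathsf i)=\log|\Upsilon|+\log|B|.$$

The order $\prec$ sorts programs by length and then lexicographically. The *template* of a program is its text with the call indices erased. The complexity $K(c)$ is the least length of a call-free program for $c$. For strings, $K(y|x)$ is plain conditional Kolmogorov complexity [13].

We call $L$ *compositional* if it has the following properties.

- **(A1) Calls are opaque.** Programs can be recognised and run effectively. The function a program computes is determined by its template and by the functions computed by the primitives at its calls.
- **(A2) Data has linear cost.** For every partial computable $F$ we have $K(F(z,\cdot))=O(\ell(z)+1)$, with a constant depending on $F$. There is also a constant $\alpha$ such that the call-free lookup program (trie) for any $S$ has length at most $\alpha\,\delta(S)$.
- **(A3) Calls compose.** The program $@\mathsf i@\mathsf j$ runs primitive $\mathsf i$ and passes its output to primitive $\mathsf j$.

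An example is an imperative language with literals and lookup tables, in which one register holds the input and the output, and a call replaces its content by the primitive's value on it. Properties (A1) and (A2) make the conventions of [1] precise. Property (A3) is an additional hypothesis, and Proposition 2 shows that it cannot be dropped. Elsewhere $L$ is compositional, and all constants may depend on $L$.

The learner $\Phi^{\mathsf f}(S|B)$ returns the $\prec$-first program that agrees with $S$ within the time allowed by a complexity function $\mathsf f$. Running out of time counts as $\perp$, and the trie always has enough time. We also allow $\mathsf f=\infty$, for which the learner returns the first program *compatible* with $S$, that is, agreeing with $S$ without a time limit.

**Definition 1.** A *curriculum* is a finite sequence of example sets $S_1,\dots,S_t$, called *lessons*. A learner with *memory* $M\le\infty$ computes $p_i=\Phi^{\mathsf f}(S_i|B_i)$, where $B_i$ consists of the last $\min\{M,i-1\}$ of the programs $p_1,\dots,p_{i-1}$. The curriculum *teaches* the concept computed by $p_t$. It is *$Z$-bounded* if $\delta(S_i)\le Z$ for all $i$.

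For $M=\infty$, this is one branch of a curriculum of [1] with every conditional teaching size at most $Z$. Other branches are irrelevant, since they share no library. We store the programs the learner actually finds. By (A1), storing equivalent ones would not change the function computed by any caller.

**Definition 2.** A concept $b$ *contains* $c$ if $b(0x)=c(x)$ for all $x$. The *minimal lesson size* $Z_M(c)$ is the least $Z$ such that, for some $\mathsf f$, a $Z$-bounded curriculum teaches a concept containing $c$ to the learner with memory $M$.

We construct curricula for $\mathsf f=\infty$. A finite curriculum involves only finitely many programs and inputs, so it produces the same programs under every sufficiently large finite $\mathsf f$. With $\mathsf f=\infty$, every concept has a witness set under every library (cf. [1, Corollary 1]): take one example against each program preceding its first program.

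## 3 Lesson size and complexity

A short lesson always has a short explanation without calls. This limits the use of a large library.

**Theorem 1.** *Let $M>2^{\alpha Z}$. If, under any $\mathsf f$, a $Z$-bounded curriculum teaches $c$ or a concept containing $c$, then $K(c)\le 2^{O(Z)}$.*

*Proof.* By (A2), every learnt program has length at most $\alpha Z$. Put $k=\lfloor2^{\alpha Z}\rfloor+1\le M$. After $k$ lessons a call costs more than $\alpha Z$ bits. So if the curriculum has $t>k$ lessons, its last program is call-free and $K(c)=O(Z)$.

If $t\le k$, nothing has been forgotten. The list $p_1,\dots,p_t$ takes $O(tZ)$ bits and allows us to compute $c$. By (A2),

$$K(c)=O(tZ),\tag{1}$$

which is at most $2^{O(Z)}$. ∎

The next result explains the mark in Definition 2.

**Proposition 1.** *Let $M=\mathsf f=\infty$. Suppose that a $Z$-bounded curriculum with last lesson $S$ teaches $c$ itself, and that $K(c)>\alpha Z$. Then every call-free program compatible with $S$ has length at least $\log(K(c)/Z)-O(1)$.*

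*Proof.* The last program $p_t$ has length at most $\alpha Z<K(c)$, so it contains a call. Hence $\ell(p_t)\ge1+\log(t-1)\ge\log t$. No compatible program is shorter than $p_t$, and (1) holds for every $t$ when $M=\infty$. ∎

So a concept $c$ that agrees with the identity on all inputs of length at most $K(c)$ needs a lesson of $\Omega(K(c))$ bits to be taught exactly to this learner. The mark leaves the teacher some inputs on which to place informative examples.

**Proposition 2.** *There is a language satisfying (A1) and (A2) in which, for every $M$, no computable function of $K(c)$ bounds $Z_M(c)$.*

*Proof.* Add two instructions $\mathsf a\prec\mathsf b$ to a compositional language. The new programs are $\mathsf aq$ and $\mathsf bq$, where $q$ is an old program. On input $y$, both run $q$ to obtain an output $o$. They then simulate Turing machine number $o$ for $\ell(y)$ steps, at no time charge, and output $o$. The only exception is that $\mathsf aq$ diverges if $y$ begins with $0$ and the simulation halts. Properties (A1) and (A2) are inherited.

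Let machine $m$ halt after exactly $T$ steps, and let $c$ be the constant concept with value $m$. Then $K(c)=O(\ell(m)+1)$. A program for a concept containing $c$ must have the form $\mathsf bq$. The earlier program $\mathsf aq$ has the same outputs and running times on all inputs shorter than $T$. The last lesson therefore has size at least $T$, and $T$ has no computable bound in terms of $\ell(m)$. ∎

## 4 Curricula with minimal lesson size

We fix finitely many concepts, one for each letter of an alphabet. A word stands for the composition of its letters, and each lesson concatenates two known words. We first construct the words and then give them their meaning.

### 4.1 Towers of words

Fix $d\ge11$ with $3^d\ge|\Upsilon|^2$. The alphabet $A$ has four letters of each *class* $v\in\mathbb Z_3^d$. The class of a word is that of its first letter, and $|w|$ is the number of letters of $w$. Let $e_j\in\mathbb Z_3^d$ be the unit vector in coordinate $j\bmod d$.

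A *tower* has as parameters a list of *signs* $s_1,\dots,s_J\in\{+1,-1\}$ and an integer $\gamma\ge0$. Put

$$n_j=4\cdot2^{\min\{\lfloor j/d\rfloor,\gamma\}},\qquad D_j=3^dn_j .$$

Round $j$ of the tower consists of $D_j$ distinct words of length $2^j$, with $n_j$ in each class. Round $0$ consists of the letters. Round $j\ge1$ is built as follows.

1. Independently for each class $v$, list its words from round $j-1$ in uniformly random order as $y(v,i)$, $i\in\mathbb Z_{n_{j-1}}$. These orders are the *shuffles* of round $j$.
2. Form all the words $y(v,i)\,y(v+s_je_j,\,i)$.
3. If $n_j=2n_{j-1}$, also form all the words $y(v,i)\,y(v+s_je_j,\,i+1)$. We then say that round $j$ *doubles*.

We refer to a word by its position in the tower, so it is a random variable. From $j+1\le d(\lfloor j/d\rfloor+1)$ we get

$$j+1\le D_j\quad\text{and}\quad 2^j\le D_j^{\,d}\qquad\text{for }j\le\gamma d.\tag{2}$$

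For $j\ge d$, to *freeze at $j$* is to condition on all shuffles except those of round $j-d+1$. This fixes the words of rounds up to $j-d$.

**Lemma 1.** *Freeze at $j$. Let $w$ be a word of round $j$, and let $u$ be any other word of round at most $j$. Given the value of $u$, no value of $w$ has probability above $D_j^{-30}$.*

*Proof.* Call the variables $y(v,i)$ used in round $j-d+1$ *slots*. Each word of rounds $j-d+1,\dots,j$ is a fixed sequence of slots from distinct classes. Earlier words use no slots. If $w$ has class $v$, the classes of its $2^d$ slots form the box

$$v+\sum_{i=j-d+1}^{j}\{0,s_ie_i\}.$$

We claim that at least $2^{d-1}$ slots of $w$ do not occur in $u$.

- If $u$ belongs to an earlier round, it has at most $2^{d-1}$ slots.
- If $u$ belongs to round $j$ and has another class, the two boxes share at most half their points. Indeed, a two-element subset of $\mathbb Z_3$ meets each nontrivial translate in one point.
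- If $u$ belongs to round $j$ and has class $v$, split both words into halves $d$ times. Distinct words of the same class and round differ in both halves, unless the round doubles, in which case they differ in at least one. At most one of $d$ consecutive rounds doubles. So the slots of $w$ and $u$ differ in at least $2^{d-1}$ positions. Positions correspond to classes in the same way in both words, so these slots of $w$ occur nowhere in $u$.

The value of $u$ reveals at most one slot per class. Given that value, the missing slots are independent, and each is uniform over at least $n_{j-d}-1\ge\sqrt{2n_{j-d}}\ge\sqrt{n_j}$ words. Every value of $w$ thus has probability at most $n_j^{-2^{d-2}}$. Finally, $D_j\le n_j^{d+1}$ and $2^{d-2}\ge30(d+1)$. ∎

The words will be exponentially long, too long for an ordinary polynomial fingerprint. We therefore fingerprint their block counts. Put $\Lambda_j=2^{\min\{j,\gamma d\}}$, and cut a word of length $2^j$ into consecutive *blocks* of length $\Lambda_j$. Its *census* is the vector counting the occurrences of each block. The blocks of a word of round $j$ are words of round $\min\{j,\gamma d\}$, so at most $D_j$ of them are distinct.

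**Lemma 2.** *Let $P$ be an odd prime.*

*(a) If $j\ge\gamma d$, the censuses of the words of round $j$ are linearly independent modulo $P$.*

*(b) After freezing at $j\ge d$, distinct values of a word $w$ of round $j$ have distinct censuses modulo $P$.*

*Proof.* (a) In round $\gamma d$ the censuses are distinct unit vectors. No later round doubles. A later round replaces the censuses of each triple $y(v,i)$, $y(v+e_j,i)$, $y(v+2e_j,i)$ by their three pairwise sums. This map has determinant $\pm2$, so it preserves independence.

(b) Let $j'=\max\{j-d,\min\{j,\gamma d\}\}$, and cut $w$ into words of round $j'$. These pieces have distinct classes, in a fixed order, so the set of pieces determines $w$. If $j'=\min\{j,\gamma d\}$, the census is the indicator of this set. Otherwise $j'=j-d>\gamma d$. The words of round $j'$ are then fixed, and by (a) the census determines which of them occur. ∎

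### 4.2 Words as concepts

Fix a partial computable $V$ that is universal in the following sense: for each partial computable $F$ there is a string $\tau$ with $V(\tau z,x)=F(z,x)$. Identify the signs $+1,-1$ with the bits $1,0$.

Number the positions of a word from $0$. A word of length $2^J$ *spells* $s_1\dots s_J$ if, for each $j$, the class at position $2^{j-1}$ minus the class at position $0$ is $s_je_j$. Every word of round $j$ spells the first $j$ signs of its tower, whatever the shuffles. A word is *complete for $z$* if it spells $1^{\ell(z)}0z$. These strings form a prefix code, so no proper prefix of a complete word is complete.

We define a concept $g_a$ for each letter $a$, and let $g_w$ apply the letters of $w$ from left to right.

**Data inputs.** On $10\langle w,x\rangle$, with $w$ written in binary, $g_a$ returns $V(z,x)$ if $wa$ is complete for some $z$. Otherwise it returns $10\langle wa,x\rangle$. An input $0x$ is treated as $10\langle\varepsilon,x\rangle$. Hence

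$$g_w(0x)=V(z,x)\quad\text{whenever $w$ is complete for $z$.}\tag{3}$$

**Test inputs.** Number the letters $1,\dots,|A|$. For parameters $\theta=(\Lambda,Q,P,r_1,r_2)$, define

$$h(a_1\dots a_m)=\Big(\sum_i a_ir_1^{\,m-i}\Big)\bmod Q,\qquad H_\theta(w)=\Big(\sum_\beta r_2^{\,h(\beta)}\Big)\bmod P.$$

Here $\beta$ runs, with multiplicity, over the finished length-$\Lambda$ blocks of $w$, and $0^0=1$. A test input consists of $11$, the parameters $\theta$ and four registers. Let $x_\theta$ be the test input with blank registers. Each $g_a$ updates the registers so that, in $g_w(x_\theta)$, they hold:

- the first letter of $w$;
- the number $|w|\bmod\Lambda P$;
- the value of $h$ on the unfinished block;
- the value $H_\theta(w)$.

The update needs only $a$, $\theta$ and the previous registers. All other inputs are left unchanged.

For a lesson in round $j$, write $D=D_j$ and take $\Lambda=\Lambda_j$. Let $Q$ be the least prime above $2\Lambda D^{31}$, and $P$ the least prime above $QD^{30}$. Choose $r_1\in\mathbb Z_Q$ and $r_2\in\mathbb Z_P$ uniformly, independently of everything else. The *test lesson* for $w$ is the single example $(x_\theta,g_w(x_\theta))$. By (2) and Bertrand's postulate, it has size $O(\log D_j)$.

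Suppose that two fixed words $w,w'$ of length $2^j$ each have at most $D$ distinct blocks, and that their censuses differ modulo $P$. Then

$$\Pr\nolimits_\theta\,[H_\theta(w)=H_\theta(w')]\le\frac{2D\Lambda}{Q}+\frac QP\le2D^{-30}.\tag{4}$$

To see this, choose a block whose two counts differ modulo $P$. It shares its $h$-value with another block of $w$ or $w'$ with probability at most $2D\Lambda/Q$. If it does not, $H_\theta(w)-H_\theta(w')$ is a nonzero polynomial in $r_2$ of degree less than $Q$.

### 4.3 Interposition avoidance: one example per lesson

Call a program a *rival* if its length is at most that of $@\mathsf i@\mathsf j$. A rival either consists of two calls and nothing else, or has at most one call. We identify rivals by their templates and the primitives they call, so the indexing plays no role.

With $k$ primitives, rivals have at most $2(|\Upsilon|k)^2$ templates. The number of rivals is therefore at most

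$$2|\Upsilon|^2k^3+k^2\le3|\Upsilon|^2k^3.\tag{5}$$

**Lemma 3.** *Let $w$ be a word of round $j\ge d$. Consider a library of at most $D_j^3$ primitives. Suppose it consists of the concepts $g_u$ at a fixed set of positions of rounds at most $j$, including all of round $j-1$ and excluding $w$, possibly together with some fixed concepts. Freeze at $j$. With probability at least $1-D_j^{-4}$, the only rivals compatible with the test lesson for $w$ are two-call programs composing $g_u$ and $g_{u'}$ with $uu'=w$. In that event the learner acquires $g_w$.*

*Proof.* Write $D=D_j$. By (5) there are at most $D^{10}$ rivals. It suffices to show that each violates the conclusion with probability at most $D^{-14}$. Call a primitive *live* if its word belongs to a round after $j-d$. All other primitives are fixed.

**First case: the rival has at most one call to a live primitive.** Let $u$ be the word of that primitive, or any letter if there is none. By (A1), the rival's output on $x_\theta$ is a function of $u$ and $\theta$. Let $\eta(u,\theta)$ be the conditional probability that this output is correct, and let $w'$ be an independent copy of $w$ given $u$. Then

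$$(\mathbb E\eta)^2\le\mathbb E\eta^2\le\Pr[H_\theta(w)=H_\theta(w')]\le3D^{-30}.$$

The last step uses Lemma 1 when $w=w'$, and Lemma 2(b) with (4) otherwise. So $\mathbb E\eta\le D^{-14}$.

**Second case: the rival composes two live primitives.** Fix all shuffles. The rival computes $g_{uu'}$, and we may assume $uu'\ne w$.

Both $|uu'|$ and $|w|$ are $2^{j-d}$ times an integer between $1$ and $2^{d+1}<P$. If the lengths differ, they differ modulo $P$, and the second register excludes the rival.

If the lengths are equal, $u$ and $u'$ both belong to round $j-1$. When $j\le\gamma d$, the words $uu'$ and $w$ are single blocks, so their censuses differ modulo $P$. When $j>\gamma d$, Lemma 2(a) shows that their censuses differ modulo $P$ unless $uu'$ is $w$ with its halves exchanged. The halves have different classes, so the first register excludes that exchange. In the remaining situations (4) applies.

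Finally, both halves of $w$ are in the library, so a compatible rival exists by (A3). The first compatible program is therefore a rival, and it computes $g_w$. ∎

### 4.4 Minimal lesson size and memory

**Theorem 2.** *Let $M_0=8\cdot3^d$. For every memory $M_0\le M\le\infty$ and every concept $c$,*

$$Z_M(c)=\Theta\big(\log\min\{M,\,K(c)+2\}\big),$$

*with constants independent of $M$ and $c$.*

*Proof.* For $Z=Z_M(c)$, Theorem 1 gives $M\le2^{\alpha Z}$ or $K(c)\le2^{O(Z)}$. This is the lower bound.

For the upper bound, choose $z$ with $V(z,\cdot)=c$ and $\ell(z)=O(K(c)+1)$. Take the tower with signs $1^{\ell(z)}0z$, so that $J=2\ell(z)+1$. Let $\gamma\ge0$ be least with $D_02^\gamma\ge\min\{M/4,J\}$. We teach the concepts $g_w$ round by round, in a fixed order of positions. By (3), the last one contains $c$.

Rounds $0,\dots,d-1$ form the *prelude*, which we teach with any witness sets. There are only finitely many possible preludes, and all memories above the length of the prelude behave alike during it. So these lessons have size $O(1)$. All later lessons are test lessons, of size $O(\log D_J)$, which is within the claimed bound.

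We check the hypotheses of Lemma 3. The choice of $\gamma$ gives $2D_J\le M$, so round $j-1$ stays in the library throughout round $j$. The library has at most $\min\{M,(j+1)D_j\}$ primitives. This is at most $D_j^3$, by (2) if $j\le\gamma d$, and because $D_j\ge\min\{M/4,J\}$ otherwise.

Say that round $j\ge d$ *fails* if the conclusion of Lemma 3 is false for one of its lessons, with the library holding the intended concepts. By (A1), this event depends only on the shuffles and test parameters of rounds up to $j$. Conditionally on those of rounds up to $j-d$, it has probability at most $D_j^{-3}\le2^{-d}$.

Let $a_j$ be the probability that no round up to $j$ fails. Then $a_j=1$ for $j<d$, and

$$a_j\ge a_{j-1}-2^{-d}a_{j-d}\qquad(j\ge d).$$

By induction $a_j\ge a_{j-1}/2$, since the earlier instances give $a_{j-d}\le2^{d-1}a_{j-1}$. Hence $a_J>0$, and some outcome teaches every word of the tower. ∎

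**Corollary 1.** *(a) For $M=\infty$, the number of concepts taught by $Z$-bounded curricula is $2^{2^{\Theta(Z)}}$ as $Z\to\infty$.*

*(b) For $M=M_0$, there is a constant $Z_0$ such that every concept $c$ is contained in one taught by a $Z_0$-bounded curriculum of $O(K(c)+1)$ lessons.*

*Proof.* The upper bound in (a) follows from Theorem 1. For the lower bound, apply Theorem 2 to the $2^n$ constant concepts with $n$-bit values. They need lessons of size $O(\log n)$, and no concept contains two of them. In (b), the construction has $\gamma=0$ and $(J+1)D_0$ lessons. ∎

For $M=\infty$, one computable $\mathsf f$ serves for all $c$, however slow $c$ is. The prelude needs only constant time. Afterwards no output is $\perp$, so a time bound can only remove rivals. A test input of length $m$ occurs only in rounds with $j\le D_j\le2^m$. The intended programs for such lessons, with their libraries, form a finite set computable from $m$, and they halt on test inputs. It suffices that $\mathsf f(m)$ bounds their running times.

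## 5 Exact teaching: prescribed witness sets

We now take $M=\infty$, as in [1], and remove the mark. Proposition 1 says that the last lesson cannot be too simple. We show that any sufficiently complex example set can serve as that lesson. Write $\mathtt i_S$ and $\mathtt o_S$ for the lists of inputs and outputs of $S$, sorted by input.

**Theorem 3.** *There is a constant $C$ with the following property. Let $c$ satisfy an example set $S$ with no output $\perp$, and put $N=K(c)+\delta(S)+2$. If*

$$K(\mathtt o_S\,|\,\mathtt i_S)\ge C\log N,$$

*then an $O(\delta(S)^2)$-bounded curriculum with last lesson $S$ teaches exactly $c$, for every sufficiently large $\mathsf f$.*

*Proof.* We write $c$ as a composition of two concepts, neither of which predicts $S$.

Put $m=\delta(S)$. Since $K(\mathtt o_S|\mathtt i_S)\le m+O(1)$, a large $C$ ensures that $m\ge\log N$ and that $m$ exceeds any constant we need. Let $p$ be a shortest call-free program for $c$, and let $q$ be a shortest description of $p$ given $S$. Thus $\ell(q)=K(p|S)=O(N)$. Choose $\rho\in\{0,1\}^m$ uniformly, and let $\sigma$ be the bitwise sum of $\rho$ and the code of $S$.

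**The inner tower.** A straight-line grammar is a list of rules, each a letter or the concatenation of two earlier rules. For a nonempty word $w$, let $\kappa(w)$ be the first shortest binary encoding of such a grammar whose last rule yields $w$. The map $\kappa$ is computable and injective, with decidable range. A grammar with $k$ rules takes at least $k$ and at most $O(k\log(k+1))$ bits, and yields at most $2^k$ letters. In particular,

$$\ell(\kappa(w))\ge\log|w|.\tag{6}$$

Read a string $x$ as the pair $(w,y)$ if $x=0\langle\kappa(w),y\rangle$, and as $(\varepsilon,x)$ otherwise. This pair determines $x$. Give the letters a second meaning $g'_a(x)=0\langle\kappa(wa),y\rangle$. Then, for every nonempty word $u$,

$$g'_u(x)=0\langle\kappa(wu),y\rangle .$$

The inner tower uses the concepts $g'_u$ and the $2m+1$ signs $1^m0\rho$. Its parameter $\gamma'$ is least such that $D'=D_02^{\gamma'}$ satisfies $D'^2\ge4m+4$.

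Its test lesson for $u$ is the example $(\varepsilon,g'_u(\varepsilon))$, whose output determines $u$. Lemma 3 holds for these lessons too. Its first case follows directly from Lemma 1, and in its second case no word other than the intended one is compatible. The tower has $O(m^{3/2})$ words, so these lessons have size $O(m^{3/2}\log m)=O(m^2)$.

**The outer tower.** Define $F(\langle\sigma,q\rangle,\langle\kappa(w'),y\rangle)$ as follows, taking $m=\ell(\sigma)$.

1. Diverge if $|w'|<2^{2m+1}$. Otherwise write $w'=wu$ with $|u|=2^{2m+1}$.
2. Read $\rho$ from the signs spelt by $u$, and recover $x$ from $(w,y)$.
3. Recover $S$ from $\sigma$ and $\rho$, and then $p$ from $q$ and $S$. Return $p(x)$.

On malformed arguments $F$ diverges. Put $z=\tau\langle\sigma,q\rangle$, where $\tau$ is the fixed prefix with which $V$ simulates $F$. The outer tower is the tower of Theorem 2 for this $z$ and $M=\infty$, with independent shuffles. Its dimensions depend only on $m$ and $\ell(q)$. Its lessons have size $O(\log N)=O(m)$.

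By (3), a last-round inner word followed by a last-round outer word computes exactly $c$.

**Teaching both towers.** For large $m$ we have $1\le\gamma'\le\gamma$ and $\gamma'd\le m$. First teach rounds $0,\dots,\gamma'd$ of the two towers alternately. Then finish the inner tower, and finally the outer one. The joint prelude again has lessons of size $O(1)$.

When a word of round $j$ is taught, with $D_j$ referring to its own tower, the library has at most $D_j^3$ primitives:

- in the first phase it has at most $2(j+1)D_j\le2D_j^2$;
- in the second it has at most $(4m+4)D'\le D'^3$;
- in the third it has at most $D'^3/2+(j+1)D_j\le D_j^3/2+2D_j^2$.

Apply Lemma 3 to each tower, conditionally on $\rho$ and on the other tower. In both towers $j+1\le D_j^2$, so each fails with probability at most

$$\sum_jD_j^{-3}\le\sum_{j\ge0}\min\{D_0^{-3},(j+1)^{-3/2}\}\le3/D_0 .$$

The total failure probability is below $1/2$. It remains to show that, with probability at least $1/2$, every rival compatible with $S$ computes $c$ when the library holds both towers. By (5), there are $R=N^{O(1)}$ rivals.

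**Mixed rivals.** Call a rival *mixed* if it composes an outer word with an inner word $u$ of a round after $m$, in either order. By (6), any string containing $\kappa(wu)$ has more than $m$ bits, so it is not an output in $S$.

If the outer word runs first, the rival diverges or outputs such a string. If the inner word runs first and the outer word is not from the last round, it also outputs such a string.

Suppose then that the inner word runs first and the outer word is from the last round. An input of $S$ is read as $(w,y)$ with $|w|\le2^m$, by (6). If $u$ is not from the last round, then $|wu|\le2^m+2^{2m}<2^{2m+1}$, and the rival diverges.

As $S$ is nonempty and has no output $\perp$, every compatible mixed rival computes $c$.

**Unmixed rivals.** Inner words of rounds up to $m$ do not depend on $\rho$. So, apart from the shuffles, an unmixed rival depends on $\rho$ alone or on $(\sigma,q)$ alone.

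Let $q'$ be a string of length $\ell(q)$ and $\mathtt o$ a list of strings. Define $\mu(\mathtt o,q')$ as the expected number of unmixed rivals mapping $\mathtt i_S$ to $\mathtt o$, when the towers are built from $q'$ and *independent* uniform $\rho,\sigma$. Then $\sum_{\mathtt o}\mu(\mathtt o,q')\le R$. By (A1), $\mu$ can be computably approximated from below given $\mathtt i_S$, $m$ and $\ell(q)$.

In the actual construction, $\rho$ and $\sigma$ are each uniform and independent of the shuffles. By linearity of expectation, the expected number of unmixed rivals compatible with $S$ is therefore $\mu(\mathtt o_S,q)$. We claim that this is at most $1/2$.

Otherwise $q$ belongs to $T=\{q':\mu(\mathtt o_S,q')>1/2\}$, a set enumerable from $S$ and $\ell(q)$. The number $\ell(q)$ and the rank of $q$ in this enumeration describe $p$ given $S$. Since $q$ is a shortest such description,

$$\ell(q)\le\log|T|+O(\log N).$$

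So the average of $\mu(\mathtt o_S,q')$ over all $q'$ exceeds $2^{-k}$, for some integer $k=O(\log N)$. At most $R2^k$ lists $\mathtt o$ have an average above $2^{-k}$, and they can be enumerated from $\mathtt i_S$, $m$, $\ell(q)$ and $k$. Hence $K(\mathtt o_S|\mathtt i_S)=O(\log N)$, with a constant independent of $C$. For large $C$ this contradicts the hypothesis.

By Markov's inequality, no unmixed rival is compatible with probability at least $1/2$. Some outcome therefore teaches both towers and makes $S$ a witness set for $c$. ∎

For a single example, the complexity threshold has the right order.

**Corollary 2.** *Let $M=\mathsf f=\infty$. There is a constant $C'$ such that the following holds whenever $K(c)$ is large enough. Let $(x,y)$, with $y\neq\perp$, be an example of $c$ of size at most $K(c)^{1/5}$. It is the last lesson of some $\sqrt{K(c)}$-bounded curriculum teaching $c$ if $K(y|x)\ge C'\log K(c)$, and only if $K(y|x)\ge(\log K(c))/C'$.*

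*Proof.* The first assertion follows from Theorem 3. By (A2), some call-free program of length $O(K(y|x)+1)$ maps $x$ to $y$. Proposition 1 then gives the second. ∎

For instance, let $s$ be an incompressible $n$-bit integer and let $c(x)=s\bmod x$. A single lesson for $c$ needs at least $K(c)/\alpha=\Omega(n)$ bits. The example at $x=2^k$, for $k\le n$, has $K(y|x)\ge k-O(\log n)$. Taking $k$ to be a large multiple of $\log n$, we can teach $c$ exactly with lessons of $O(\log^2n)$ bits.

## 6 Conclusions and future work

Lessons of $Z$ bits take a learner that never forgets to concepts of complexity $2^{\Theta(Z)}$ and no further. The limit comes from the cost of naming a library entry. On marked inputs, interposition adds only a constant factor to the lesson size, since the teacher can divide what is needed between two primitives. Bounding the memory bounds the cost of a name, and so removes the horizon. No choice of what to forget is required: discarding the oldest program is enough.

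Several questions remain. Theorem 3 loses a square, and we do not know whether lessons of size $O(\delta(S))$ suffice. We have not determined which concepts a learner with finite memory can acquire without the mark, or whether one complexity function can serve it for all targets. Finally, our constants are large and our intermediate concepts are artificial. It would be interesting to find the least memory that makes constant-size lessons universal in a concrete language.

## References

1. Garcia-Piqueras, M., Hernández-Orallo, J.: Conditional teaching size. arXiv preprint (July 2021)
2. Garcia-Piqueras, M., Hernández-Orallo, J.: Heuristic search of optimal machine teaching curricula. Machine Learning 112 (2023)
3. Telle, J.A., Hernández-Orallo, J., Ferri, C.: The teaching size: computable teachers and learners for universal languages. Machine Learning 108 (2019)
4. Solomonoff, R.J.: A system for incremental learning based on algorithmic probability. In: Sixth Israeli Conference on Artificial Intelligence, Computer Vision and Pattern Recognition (1989)
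5. Angluin, D., Gasarch, W.I., Smith, C.H.: Training sequences. Theoretical Computer Science 66 (1989)
6. Rivest, R.L., Sloan, R.: A formal model of hierarchical concept learning. Information and Computation 114 (1994)
7. Cropper, A.: Forgetting to learn logic programs. In: AAAI (2020). arXiv:1911.06643
8. Magiera, D., Wiebel-Herboth, C., Jäkel, F.: Teaching a minimalist machine to discover recursive programs for arithmetic. arXiv:2610.06304 (2026)
9. Karp, R.M., Rabin, M.O.: Efficient randomized pattern-matching algorithms. IBM Journal of Research and Development 31 (1987)
10. Impagliazzo, R., Levin, L.A., Luby, M.: Pseudo-random generation from one-way functions. In: STOC (1989)
11. Erdős, P., Lovász, L.: Problems and results on 3-chromatic hypergraphs and some related questions. In: Infinite and Finite Sets (1975)
12. Shannon, C.E.: Communication theory of secrecy systems. Bell System Technical Journal 28 (1949)
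13. Li, M., Vitányi, P.: An Introduction to Kolmogorov Complexity and Its Applications, 4th edn. Springer (2019)
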